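# A SHORT PROOF THAT CONDITIONAL INDEPENDENCE RELATIONS HAVE NO FINITE COMPLETE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

Key words: Conditional-independence relation, Axiomatization of conditional independence, Inference rule, Embedded multivalued dependency

## ABSTRACT

Studený proved that the conditional-independence relations (CIRs) of finite-valued random vectors cannot be characterized by finitely many rules of the form "these independence statements imply that one". We give a short, self-contained proof of this theorem with the same bound: on $n+1\ge 4$ variables, rules with fewer than $n$ antecedents do not suffice. No information theory is used, and no distribution with a prescribed CIR has to be built. The proof consists of one chain of equalities and two examples, a shared coin and a parity check.

## INTRODUCTION

A random vector $[\xi_i]_{i\in N}$ with finitely many finite-valued components determines the set of all triplets $\langle A,B,C\rangle$ such that the variables in $A$ and those in $B$ are independent given those in $C$. This set is its *conditional-independence relation* (CIR). One may ask whether CIRs are exactly the sets of triplets closed under some finite system of rules

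$$\square\qquad [\,u_1\ \&\ \cdots\ \&\ u_r\,]\longrightarrow u .$$

The main result of Studený [9] is that they are not. Our purpose is to simplify its proof.

Arrange the variables as a wheel with hub $0$ and rim $1,\dots,n$. On each of its $n$ triangles take *every* statement saying that two corners are independent given the third. Then delete one statement, together with its symmetric copy. The remaining statements force the deleted one, because they make the conditional distribution of the hub stay the same all the way round the rim. However, if any triangle is left unused, they force nothing new.

Section 1 compares this argument with earlier work. Sections 2 and 3 contain the definitions and the two examples, and Section 4 proves the theorem. These three sections rely on no outside result. Section 5 records some by-products.

## 1 HISTORY OF THE PROBLEM

The first results of this kind concerned embedded multivalued dependencies (EMVDs) in relational databases. They are due to Parker and Parsaye-Ghomi [5] and to Sagiv and Walecka [6]. The latter authors used a cyclic family of dependencies and read each dependency as an equality between two sets of possible values.

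Studený [9] carried the cycle over to probability. His model has, up to symmetry, one statement on each triangle of the wheel. To show that it is not a CIR, he uses an inequality for the multiinformation function and its case of equality, both taken from [8]. To show that it is closed under short rules, he realizes each of its $n$ broken cycles exactly as a CIR. This takes three families of distributions, a product construction and a case analysis, with the verification of the distributions left to the reader.

Wong and Wang [11] outlined another route, which rests on the completeness theorem of [6] for a subclass of EMVDs. Sullivant [10] proved a Gaussian analogue by primary decomposition of binomial ideals. Šimeček [7] showed that no finite set of forbidden minors characterizes the Gaussian, discrete or binary models; only the statement of his result was available to us. Li [4] proved, by a much longer argument, that the implication problem is undecidable.

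We take the wheel, the parity example and the plan of finding a closed model that is not a CIR from [6] and [9]. Equation (2.2) below is the standard probabilistic counterpart of the equality of sets in [6]. Parity and shared-coin examples are common tools; see for instance [1] and [2].

What is new, as far as we know, is the choice of model. Keeping all three statements on a triangle, instead of one, has two effects.

- The cycle of inequalities becomes a chain of equalities, so the multiinformation function disappears.
- The other two statements on each triangle no longer have to be destroyed. One shared coin then replaces both the four-point distribution and the $n$-valued distribution of [9, Lemma 2].

We also refute one consequent at a time, so products and exact realizations are unnecessary.

## 2 BASIC DEFINITIONS

The terminology follows [9]. An *index set* $N$ is a finite set with at least two elements, and $T(N)$ is the set of ordered triplets of pairwise disjoint subsets of $N$. The *context* of $u=\langle A,B,C\rangle$ is $[u]=A\cup B\cup C$. The triplet is *trivial* if $A$ or $B$ is empty. We omit braces around singletons.

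Let $\xi=[\xi_i]_{i\in N}$ be a finite-valued random vector. Write $\xi_A=[\xi_i]_{i\in A}$, with $\xi_\emptyset$ constant. The triplet $\langle A,B,C\rangle$ *holds* for $\xi$ if

$$P(a,b,c)\,P(c)=P(a,c)\,P(b,c)\tag{2.1}$$

for all values $a,b,c$ of $\xi_A,\xi_B,\xi_C$. Otherwise it *fails*. Trivial triplets always hold. The set of triplets that hold is the *CIR* of $\xi$.

For an outcome $x$ of $\xi$ with positive probability, consider the conditional distribution of $\xi_A$ given $\xi_C=x_C$. Denote this function of $x$ by $L(A\mid C)$. Then

$$\langle A,B,C\rangle\text{ holds}\quad\Longleftrightarrow\quad L(A\mid B\cup C)=L(A\mid C).\tag{2.2}$$

Indeed, both sides of (2.1) vanish when $P(b,c)=0$, and otherwise we may divide by $P(b,c)P(c)$.

A *$\square$-rule with $r\ge0$ antecedents* assigns to every index set $N$ an arbitrary subset of $T(N)^{r+1}$, whose elements are its *instances*. A set $I\subset T(N)$ is *closed* under the rule if, for each instance $(u_1,\dots,u_r,u)$ on $N$, the condition $u_1,\dots,u_r\in I$ implies $u\in I$. The rule is *sound* if every CIR is closed under it. A system of rules *characterizes CIRs* if, for every $N$, the subsets of $T(N)$ closed under all its rules are exactly the CIRs.

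## 3 AUXILIARY RESULTS

Let $D\subset N$. In both examples, $\xi_i=0$ for $i\notin D$.

In the *coin vector on $D$*, all $\xi_i$ with $i\in D$ are equal to one and the same fair bit.

**Lemma 1.** *For the coin vector on $D$, the triplet $\langle A,B,C\rangle$ fails iff $D$ meets $A$ and $B$ but not $C$.*

**Proof.** If $D$ meets $C$, then $\xi_C$ determines the whole vector. If $D$ misses $A$ or $B$, then $\xi_A$ or $\xi_B$ is constant. In these cases the triplet holds. In the remaining case $\xi_C$ is constant, while $\xi_A$ and $\xi_B$ both reveal the bit, so it fails. △

In the *parity vector on $D$*, the subvector $\xi_D$ is uniformly distributed on the 0–1 strings with even sum.

**Lemma 2.** *Let $u$ be a nontrivial triplet. For the parity vector on $D=[u]$, the triplet $u$ fails, and every triplet whose context does not contain $D$ holds.*

**Proof.** The variables indexed by any proper subset of $D$ are independent fair bits. Hence the variables in a context not containing $D$ are mutually independent, which gives the second claim.

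Let $u=\langle A,B,C\rangle$. Since $B\neq\emptyset$, the set $A\cup C$ is a proper subset of $D$. Since $A\ne\emptyset$, the parity of $\xi_A$ is therefore a fair bit given $\xi_C$. But this parity is determined by $\xi_{B\cup C}$, so $u$ fails by (2.2). △

## 4 MAIN RESULTS

Fix $n\ge3$ and put $N=\{0,1,\dots,n\}$. The *triangles* are the $n$ distinct sets

$$\Delta_j=\{0,j,j+1\}\quad(1\le j<n),\qquad \Delta_n=\{0,n,1\}.$$

Let $W$ be the set of all triplets $\langle a,b,c\rangle$ such that $\{a,b,c\}$ is a triangle. Put $\sigma=\langle 0,n,1\rangle$ and $\sigma'=\langle n,0,1\rangle$, and define

$$I=\bigl(W\setminus\{\sigma,\sigma'\}\bigr)\ \cup\ \{\text{trivial triplets}\}.$$

**Proposition 1.** *If all triplets of $I$ hold for a random vector, then so does $\sigma$. In particular, $I$ is not a CIR.*

**Proof.** The set $I$ contains $\langle0,j+1,j\rangle$ and $\langle0,j,j+1\rangle$ for $1\le j<n$, and it contains $\langle0,1,n\rangle$. By (2.2),

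$$L(0\mid 1)=L(0\mid\{1,2\})=L(0\mid 2)=L(0\mid\{2,3\})=\dots=L(0\mid n)=L(0\mid\{n,1\}).$$

The equality of the first and last terms says that $\sigma$ holds. △

**Proposition 2.** *Let $1\le s\le n$ and $u\in T(N)\setminus I$. There is a coin or parity vector for which $u$ fails, while every triplet of $I$ with context different from $\Delta_s$ holds.*

**Proof.** Write $u=\langle A,B,C\rangle$. Since $u\notin I$, both $A$ and $B$ are nonempty. Trivial triplets always hold, so among the members of $I$ only those in $W$ need checking.

*Case 1: $[u]$ is contained in no $\Delta_j$ with $j\neq s$.* Take the parity vector on $[u]$ and apply Lemma 2.

*Case 2: $C=\emptyset$.* Take the coin vector on $N$. By Lemma 1, $u$ fails and all of $W$ holds.

*Case 3: $[u]\subset\Delta_j$ for some $j\ne s$, and $C\neq\emptyset$.* The three nonempty sets $A,B,C$ are then the corners of $\Delta_j$, so $u\in W\setminus I=\{\sigma,\sigma'\}$. Hence $j=n$ and $s<n$. Take the coin vector on

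$$D=\{0\}\cup\{s+1,\dots,n\}.$$

By Lemma 1, a triplet $\langle a,b,c\rangle\in W$ fails iff its triangle meets $D$ exactly in $\{a,b\}$. The triangles $\Delta_k$ with $k<s$ meet $D$ in one point, and those with $s<k<n$ lie inside $D$. Finally, $\Delta_n\cap D=\{0,n\}$. Thus the only failing triplets of $W$ with context different from $\Delta_s$ are $\sigma$ and $\sigma'$. One of them is $u$, and neither is in $I$. △

**Theorem** (Studený [9, Consequence 1]). *No finite system of $\square$-rules characterizes CIRs. More exactly, for each $n\ge3$ there is a set of triplets on $n+1$ indices which is not a CIR but is closed under every sound $\square$-rule with fewer than $n$ antecedents.*

**Proof.** By Proposition 1, $I$ is not a CIR. Let $(u_1,\dots,u_r,u)$ be an instance of a sound rule, with $r<n$ and $u_1,\dots,u_r\in I$. Some triangle $\Delta_s$ is the context of none of $u_1,\dots,u_r$. If $u\notin I$, Proposition 2 gives a vector for which $u_1,\dots,u_r$ hold and $u$ fails, contrary to soundness. So $I$ is closed under the rule.

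A finite system characterizing CIRs would consist of sound rules. Choosing $n\ge 3$ larger than all their numbers of antecedents, we would find that $I$ is a CIR, a contradiction. △

## 5 CONCLUDING REMARKS

**Lower dimensions.** Every index lies in some triangle. Antecedents from $I$ that mention at most $n$ of the $n+1$ indices therefore leave a triangle unused, and Proposition 2 applies to them. So the implication in Proposition 1 cannot be derived from valid implications on fewer variables, however many antecedents these have. As in [9], a new property of CIRs appears in every dimension from four on.

**Other random variables.** Proposition 2 uses only 0–1 variables. Proposition 1 is valid for arbitrary random variables: in the chain, replace $L(0\mid C)$ by $P(\xi_0\in E\mid\xi_C)$ for each measurable set $E$, and read the equalities almost surely. The corresponding form of (2.2) is Doob's characterization of conditional independence [3, Proposition 6.6].

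Hence the theorem holds for every class of random vectors that contains all 0–1 vectors, with CIRs and soundness taken relative to that class. The argument does not cover strictly positive or regular Gaussian distributions.

**Databases.** For a database relation, let $L(A\mid C)$ assign to a row $x$ the set of values $y_A$ over all rows $y$ with $y_C=x_C$. Then the right side of (2.2) expresses the EMVD $C\twoheadrightarrow A\mid B$. Lemmas 1 and 2 hold for the supports of the two vectors. Section 4 therefore also proves, without change, the corresponding theorem of [5] and [6] for EMVDs.

**Scope.** We have reproved the main theorem of [9]. Its other results, including the stronger cyclic implication in its Proposition 1 and the translation between $\square$-rules and deductive systems in its Section 5, are neither used nor reproved here.
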